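# The Exact Worst-Case Error of BFGS with Inexact Line Searches on Each Quadratic, and the Choice of Shanno's Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, quasi-Newton methods applied to a positive definite quadratic reproduce the conjugate gradient method. This paper extends that identity to the BFGS method with inexact searches. For every such quadratic, starting point, positive definite initial matrix and number of steps, the largest error permitted by a Wolfe search is exactly the minimum of a discounted least-squares problem. It is also exactly the conjugate gradient error for an explicit operator. The identity is then applied to Shanno's conjecture that a step-dependent choice of his parameter would improve on BFGS, but perhaps only marginally. For quadratics whose initial matrix does not exceed the inverse Hessian, we bound the worst-case gain of every strategy in Shanno's range. We also show that the rank-one update, which lies outside that range, can gain an unbounded factor.

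## I. Introduction

A quasi-Newton method for minimizing $f(x)$, $x\in\mathbb R^n$, generates the points

$$x_{k+1}=x_k+\sigma_k,\qquad \sigma_k=-\alpha_kH_kg_k,\tag{1}$$

where $g_k=\nabla f(x_k)$, $\alpha_k>0$, and $H_k$ approximates the inverse Hessian. Let $y_k=g_{k+1}-g_k$, and let a prime denote transposition. Shanno [1] writes Broyden's family of corrections as

$$H_{k+1}=H_k+t\,\frac{\sigma_k\sigma_k'}{\sigma_k'y_k}-\frac{(\tau\sigma_k+H_ky_k)(\tau\sigma_k+H_ky_k)'}{(\tau\sigma_k+H_ky_k)'y_k},\qquad \tau=t-1.\tag{2}$$

The values $t=0$ and $t=1$ give the rank-one and the Davidon–Fletcher–Powell corrections. The limit $t=\infty$ gives BFGS.

Let $a_k$ be the step length that minimizes $f$ along the search direction. Shanno restricted attention to $t>(a_k-1)/a_k$ and showed that $H_{k+1}$ increases with $t$ in this range. He also tested the rule $t=(2a_k-1)/a_k$. He ended with the suggestion that the best step-dependent rule would outperform $t=\infty$, though perhaps not by much.

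For exact searches the question is empty, since Dixon [2] proved that the iterates do not depend on $t$. On a quadratic they are the conjugate gradient iterates [3], [4]. They minimize $f$ over Krylov spaces, and this variational principle determines the error on each individual problem. The parameter matters only when the searches are inexact, and then that principle is lost.

Earlier work on inexact searches mostly gives upper bounds over classes of functions. Powell [5] and Byrd, Nocedal and Yuan [6] proved global convergence. Explicit linear and superlinear bounds are due to Rodomanov and Nesterov [7] and to Jin, Jiang and Mokhtari [8]. Sublinear bounds appear in [9] and, with order $k^{-2}$ for a class of linear-predictor objectives, in [10]. Powell [11] analyzed unit steps on quadratics in two variables. Ansari-Önnestam and Forsgren [12] recover finite termination without exact searches by changing the update.

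This paper gives a variational principle for the unmodified BFGS method. Unless otherwise stated, $f$ is a quadratic with positive definite Hessian $A$, the matrix $H_0$ is positive definite, and arithmetic is exact. Write

$$e(x)=2\,(f(x)-\min f),\qquad \rho_k=\frac{g_{k+1}'\sigma_k}{g_k'\sigma_k}=1-\frac{\alpha_k}{a_k}.$$

Thus $\rho_k$ is the relative error of the $k$th search. For $0\le\rho<1$, consider the auxiliary iteration with the *fixed* matrix $H_0$,

$$z_0=x_0,\qquad z_k=z_{k-1}-H_0\nabla f(z_{k-1})+\xi_kH_0g_0,\tag{3}$$

in which the scalars $\xi_k$ are free. Define

$$J_N(\rho)=\min_{\xi_1,\dots,\xi_N}\Big\{\rho^{2N}e(z_0)+(1-\rho^2)\sum_{k=1}^N\rho^{2(N-k)}e(z_k)\Big\}.\tag{4}$$

The points $z_N$ fill the $N$th affine Krylov space, so $J_N(0)$ is the error of conjugate gradients preconditioned by $H_0$.

Section III proves that $J_N(\rho)$ is exactly the largest error of BFGS after $N$ steps with $|\rho_k|\le\rho$. Section IV identifies $J_N(\rho)$ as a conjugate gradient error. Neither result restricts the size of $H_0$. Section V compares the members of (2) under the assumption $H_0\preceq A^{-1}$. This holds, for example, for $H_0=I/L$ with $L\ge\|A\|$.

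## II. Reduction of a Single Step

The method is invariant under the substitutions $x\mapsto A^{1/2}(x-x^*)$ and $H\mapsto A^{1/2}HA^{1/2}$, where $x^*$ is the minimizer. In all proofs we therefore take $A=I$ and $x^*=0$. Then $g_k=x_k$, $y_k=\sigma_k$ and $e(x)=|x|^2$. If a gradient vanishes, all later iterates are taken to be $x^*$.

Consider one step from $(H,g)$ to $(H_+,g_+)$, with $H\succ0$ and $g\neq0$. Put

$$E=I-H,\quad u=\frac{Hg}{|Hg|},\quad P=I-uu',\quad h=u'Hu,\quad v=PHu,\quad \eta=u'g.$$

The exact step length is $a=g'Hg/|Hg|^2$, so $\eta=a|Hg|>0$. If the search has relative error $\rho_k$, then

$$g_+=Pg+ru,\qquad r=\rho_k\eta.\tag{5}$$

We call $t$ *admissible* if $(a-1)/a<t\le\infty$; this is Shanno's range. For admissible $t$, put

$$\theta=\frac1{\tau+h},\qquad c=1-\theta\,(h-1/a)=\frac{\tau+1/a}{\tau+h},$$

with $\theta=0$ and $c=1$ when $t=\infty$. The first lemma is a form of the classical projection formula for the error matrix [3].

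**LEMMA 1.** *We have $h\ge1/a$. If $t$ is admissible, then $\theta\ge0$, $0<c\le1$, $H_+\succ0$, and*

$$E_+:=I-H_+=PEP+\theta vv',\tag{6}$$

$$H_+Pg=-c\eta v,\qquad v'g=-\eta\,(h-1/a).\tag{7}$$

*In particular, $H\preceq I$ implies $H_+\preceq I$.*

*Proof.* Since $PHg=0$, we have $PHPg=-\eta v$. Also $v'g=u'Hg-h\eta=-\eta(h-1/a)$. Inverting $PHP$ on $u^\perp$, we find

$$v'(PHP)^{-1}v=h-1/a\ge0.$$

Admissibility means $\tau>-1/a$. This gives the assertions on $\theta$ and $c$.

Substituting $Hu=hu+v$ in (2) yields $H_+=uu'+PHP-\theta vv'$, which is (6). This matrix is positive definite because $\theta(h-1/a)<1$. Applying it to $Pg$ gives the first identity in (7). ∎

## III. A Variational Principle

It is convenient to extend (3) to negative indices. A *trajectory of length $L$* for $(H,g)$ is a sequence $(z_k)_{k\le L}$ such that

$$z_k=Ez_{k-1}+\xi_kHg,\qquad z_k=g\ \text{ and }\ \xi_k=1\quad\text{for }k\le0.\tag{8}$$

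The numbers $\xi_k$ are its *controls*. For $M\succ0$, define the cost

$$C_L(z;M)=(1-\rho^2)\sum_{k\le L}\rho^{2(L-k)}z_k'Mz_k,$$

with $0^0=1$. Let $J_L(H,g;M)$ be the least cost of a trajectory of length $L$. Then $J_0(H,g;M)=g'Mg$, and (4) is $J_N(H_0,g_0;I)$.

The key fact is that one quasi-Newton step turns trajectories into trajectories that are shorter by one. By (7), the linear functional

$$\ell(z)=\frac{(u+\theta v)'z}{c\eta}$$

satisfies $\ell(g)=1$.

**LEMMA 2.** *Let $t$ be admissible, and let $z$ be a trajectory of length $L\ge1$ for $(H,g)$. Then*

$$\tilde z_k=Pz_{k+1}+r\,\ell(z_k)\,u,\qquad k\le L-1,\tag{9}$$

*is a trajectory of length $L-1$ for $(H_+,g_+)$, with controls $\tilde\xi_k=\ell(z_k)$. Every such trajectory arises in this way. Moreover, either $\ell(z_L)$ or $u'z_L$ may be prescribed arbitrarily without changing $\tilde z$.*

*Proof.* Since $PHg=0$,

$$Pz_{k+1}=PEz_k=PEPz_k-(u'z_k)\,v.$$

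For $k\le0$ this equals $Pg$, so $\tilde z_k=g_+$ by (5).

Lemma 1 gives $E_+u=0$ and $H_+g_+=ru-c\eta v$. Hence

$$\begin{aligned}
E_+\tilde z_{k-1}+\ell(z_k)H_+g_+&=PEPz_k+\theta(v'z_k)v-c\eta\,\ell(z_k)v+r\ell(z_k)u\\
&=PEPz_k-(u'z_k)v+r\ell(z_k)u=\tilde z_k.
\end{aligned}$$

This proves the first assertion.

Next, $\ell(Hg)\ne0$. We can therefore choose $\xi_1,\dots,\xi_{L-1}$ successively so that $\ell(z_1),\dots,\ell(z_{L-1})$ are any prescribed controls. The last control $\xi_L$ moves $z_L$ along $u$ and does not affect (9). ∎

The cost is preserved under (9) if it is measured in a norm that depends on $t$.

**LEMMA 3.** *Let $1\le t\le\infty$, and put*

$$M=I-E/t,\qquad M_+=I-E_+/t,\qquad \omega=(\tau+h)\,c^2\eta^2/t,$$

*with $M=M_+=I$ and $\omega=\eta^2$ when $t=\infty$. For $L\ge1$,*

$$J_L(H,g;M)\ge J_{L-1}(H_+,g_+;M_+)\quad\text{if } r^2\le\rho^2\omega,$$

*and the reverse inequality holds if $r^2\ge\rho^2\omega$.*

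*Proof.* For finite $t$ we have $M=(\tau I+H)/t\succ0$. Completing the square and using (6), we obtain

$$z'Mz=\omega\,\ell(z)^2+(Pz)'M_+(Pz)$$

for every vector $z$. For $t=\infty$ this is the theorem of Pythagoras. Since $M_+u=u$, (9) gives

$$\tilde z_k'M_+\tilde z_k=r^2\ell(z_k)^2+(Pz_{k+1})'M_+(Pz_{k+1}).$$

The terms involving $P$ thus have the same weights in the two costs. Consequently,

$$C_L(z;M)-C_{L-1}(\tilde z;M_+)=(1-\rho^2)\Big[\omega\,\ell(z_L)^2+(\rho^2\omega-r^2)\sum_{k\le L-1}\rho^{2(L-1-k)}\ell(z_k)^2\Big].$$

If $r^2\le\rho^2\omega$, apply this to an optimal $z$. If $r^2\ge\rho^2\omega$, take an optimal $\tilde z$ and apply it to a preimage with $\ell(z_L)=0$. ∎

We can now prove the main result.

**THEOREM 1.** *Apply BFGS to a positive definite quadratic, with any $x_0$ and any $H_0\succ0$. Let $0\le\rho<1$ and $N\ge0$.*

*(i) If $|\rho_k|\le\rho$ for all $k<N$, then $e(x_N)\le J_N(\rho)$.*

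*(ii) If $|\rho_k|\ge\rho$ for all $k<N$, then $e(x_N)\ge J_N(\rho)$.*

*In particular, every run with $\rho_k=\pm\rho$, whatever the signs, has $e(x_N)=J_N(\rho)$ for all $N$.*

*Proof.* Here $r^2=\rho_k^2\omega$ at each step. By Lemma 3, the numbers $J_{N-k}(H_k,g_k;I)$ are nonincreasing in $k$ in case (i) and nondecreasing in case (ii). The first of these numbers is $J_N(\rho)$, and the last is $|g_N|^2$. ∎

On a quadratic, the Wolfe conditions with constants $0<c_1<c_2<1$, $c_1\le\frac12$, read

$$-(1-2c_1)\le\rho_k\le c_2 .$$

The maximum of $e(x_N)$ over all Wolfe runs is therefore exactly $J_N(\max\{c_2,1-2c_1\})$. For the strong Wolfe conditions it is $J_N(c_2)$. In each case a single run is worst for all $N$ at once.

The same quantity governs any fixed number of steps near a minimizer of a nonquadratic function.

**COROLLARY 1.** *Let $f$ be strongly convex and twice continuously differentiable, with $\nabla^2f(x^*)=A$. Fix $N$, $H_0\succ0$ and $w\ne0$, and let $x_0=x^*+\epsilon w$. As $\epsilon\downarrow0$, the supremum of $\epsilon^{-2}e(x_N)$ over all strong Wolfe runs of BFGS, with constants as above, tends to $J_N(c_2)$. Here $J_N$ is computed for $\frac12x'Ax$ and the starting point $w$.*

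*Proof.* The functions $\epsilon^{-2}(f(x^*+\epsilon x)-\min f)$ converge to $\frac12x'Ax$ in $C^1$ on bounded sets. The method commutes with this scaling, and the scaled iterates stay bounded because $f$ decreases.

Take any sequence of runs with $\epsilon\to0$, and pass to a subsequence on which the scaled iterates converge. As long as the limiting gradient is nonzero, the curvature condition keeps the step away from zero. The update is then continuous, and the limit is a BFGS step with $|\rho_k|\le c_2$. If a limiting gradient vanishes, all later scaled errors tend to zero. Theorem 1 thus bounds the upper limit by $J_N(c_2)$.

Conversely, the runs with $g_{k+1}'\sigma_k=c_2\,g_k'\sigma_k$ converge to the corresponding run on the quadratic. That run satisfies the sufficient decrease condition strictly and attains $J_N(c_2)$. ∎

## IV. Relation to Conjugate Gradients

We continue in the normalized variables, with $H=H_0$ and $g=g_0$. The eigenvalues of $H$ are those of $H_0A$ in the original variables. On square-summable sequences $Z=(Z_j)_{j\ge0}$ of vectors in $\mathbb R^n$, define

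$$(TZ)_0=(H+\rho^2I)Z_0-\rho Z_1,$$

$$(TZ)_j=(1+\rho^2)Z_j-\rho Z_{j-1}-\rho Z_{j+1},\qquad j\ge1.$$

This operator is self-adjoint, and

$$\langle Z,TZ\rangle=Z_0'HZ_0+\sum_{j\ge0}|Z_{j+1}-\rho Z_j|^2.$$

Let $G_j=(1-\rho^2)^{1/2}\rho^jg$, so that $\|G\|^2=e(x_0)$.

**THEOREM 2.** *For every $H_0\succ0$ and $0<\rho<1$,*

$$J_N(\rho)=\min\{\|p(T)G\|^2:\ \deg p\le N,\ p(0)=1\}.\tag{10}$$

*The spectrum of $T$ consists of the interval $[(1-\rho)^2,(1+\rho)^2]$ and the points*

$$\phi(\lambda)=\lambda\Big(1-\frac{\rho^2}{1-\lambda}\Big),$$

*where $\lambda$ runs through the eigenvalues of $H_0A$ with $|1-\lambda|>\rho$.*

*Proof.* To a trajectory $z$ of length $N$, assign the sequence $Z_j=(1-\rho^2)^{1/2}\rho^jz_{N-j}$. Then $\|Z\|^2=C_N(z;I)$, and the trajectory with all controls equal to one is assigned $G$.

For $l\ge0$, let $(V_l)_j=\rho^jE^{l-j}Hg$ if $j\le l$, and $(V_l)_j=0$ otherwise. A change in $\xi_{N-l}$ moves $Z$ along $V_l$. The sequences $Z$ therefore fill $G+\operatorname{span}(V_0,\dots,V_{N-1})$.

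With $V_{-1}=0$, substitution gives

$$TG=(1-\rho^2)^{1/2}V_0,\qquad TV_l=(1+\rho^2)V_l-V_{l+1}-\rho^2V_{l-1}.$$

Hence $\operatorname{span}(V_0,\dots,V_{N-1})=\operatorname{span}(TG,\dots,T^NG)$, which proves (10).

Along an eigenvector of $H$ with eigenvalue $\lambda$, the operator $T$ is a rank-one perturbation of the tridiagonal Toeplitz operator with entries $-\rho,\ 1+\rho^2,\ -\rho$. Its essential spectrum is thus the stated interval. An eigenvalue outside this interval has the form $1+\rho^2-\rho\zeta-\rho/\zeta$, with eigenvector $(\zeta^j)$ and $0<|\zeta|<1$. The equation at $j=0$ holds exactly when $(1-\lambda)\zeta=\rho$. This requires $|1-\lambda|>\rho$, and it gives the eigenvalue $\phi(\lambda)$. ∎

The right side of (10) is the squared energy error after $N$ conjugate gradient steps for $T$, with initial residual $T^{1/2}G$. Inexact searches therefore displace the eigenvalues of the problem and add a band of spectrum around one. Every polynomial estimate for conjugate gradients, including those for clusters and outliers, now applies to BFGS through $T$.

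For example, let the eigenvalues of $H_0A$ lie in $[1/\kappa,1]$, where $1/\kappa<1-\rho$. Since $\phi$ increases on $(0,1-\rho]$, the usual Chebyshev estimate gives

$$J_N(\rho)\le4\Big(\frac{\sqrt{K}-1}{\sqrt{K}+1}\Big)^{2N}e(x_0),\qquad K=\frac{(1+\rho)^2}{\phi(1/\kappa)}.$$

Here $K\sim\kappa\,(1+\rho)/(1-\rho)$ as $\kappa\to\infty$.

## V. Selecting the Parameter

Throughout this section, $f$ is a positive definite quadratic, $0<\rho<1$, and

$$\kappa^{-1}A^{-1}\preceq H_0\preceq A^{-1}.\tag{11}$$

For admissible parameters, Lemma 1 then gives $0\prec H_k\preceq I$ in the normalized variables. Hence $h\le1\le a$ at each step.

Searches with $|\rho_k|=\rho$ are among those permitted by the tolerance $\rho$. A lower bound for such runs is therefore a lower bound for the worst-case error of a strategy on the given problem. The corresponding worst case for BFGS is $J_N(\rho)$.

We begin with constant parameters.

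**THEOREM 3.** *Assume (11), and use the same $t\in[1,\infty)$ at every step.*

*(i) If $|\rho_k|\ge\rho$ for all $k<N$, then*

$$e(x_N)\ge\Big(1-\frac1t+\frac1{t\kappa}\Big)J_N(\rho).$$

*(ii) If $t>1$ and $|\rho_k|\le(1-1/t)\rho$ for all $k<N$, then*

$$e(x_N)\le(1-1/t)^{-1}J_N(\rho).$$

*Proof.* Let $M_k=I-E_k/t$. Then $(1-1/t)I\preceq M_k\preceq I$, and $M_0\succeq(1-1/t+1/(t\kappa))I$.

Since $\omega=\eta^2(\tau+1/a)^2/(t(\tau+h))$ and $1/a\le h\le1$, we have

$$(1-1/t)^2\eta^2\le\omega\le\eta^2.$$

In case (i), $r^2\ge\rho^2\omega$ at every step, so Lemma 3 gives $g_N'M_Ng_N\ge J_N(H_0,g_0;M_0)$. In case (ii) both inequalities are reversed. The bounds on $M_0$ and $M_N$ complete the proof. ∎

Thus no constant $t>1$ improves the worst-case error of BFGS by more than the factor $t/(t-1)$, however many steps are taken.

We next allow $t_k$ to be chosen by any rule at all, even one that knows $f$.

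**THEOREM 4.** *Assume (11). Let $x_N$ be generated with admissible parameters $t_k$ and with $\rho\le|\rho_k|<1$. Then*

$$J_{N^*}(\rho)\le2\,e(x_N)\tag{12}$$

*for every integer*

$$N^*\ge3N+\frac{N\log2+\log\kappa}{\log(1/\rho)}.\tag{13}$$

*If in addition $t_k\ge(2a_k-1)/a_k$ for all $k$, then (12) holds for every integer*

$$N^*\ge\Big(1+\frac{\log2}{2\log(1/\rho)}\Big)N.\tag{14}$$

*Proof.* Start from the trajectory of length zero for $(H_N,g_N)$. Apply Lemma 2 backwards $N$ times, always choosing the last control so that $u'z_L=0$. At each stage,

$$|z_L|=|Pz_L|\le|\tilde z_{L-1}|.$$

We obtain a trajectory $z$ of length $N$ for $(H_0,g_0)$ with $|z_N|\le|g_N|$.

Extend it to length $N^*$ with zero controls. Since $\|E_0\|\le1$, the added points have norm at most $|g_N|$. Hence

$$J_{N^*}(\rho)\le|g_N|^2+\rho^{2(N^*-N)}C_N(z;I).\tag{15}$$

It remains to estimate $C_N(z;I)$. In one backward stage, the definition of $\ell$ gives

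$$u'z_k=c\eta\,\tilde\xi_k-\theta\,v'z_k,\qquad k\le L-1.\tag{16}$$

*The case (14).* Here $\tau+h\ge1-1/a+h\ge1$, so $\theta\le1$. Also $|v|^2=u'H^2u-h^2\le h-h^2\le\frac14$. By (16), for $k\le L-1$,

$$|z_k|^2\le\Big(\eta|\tilde\xi_k|+\tfrac12|Pz_k|\Big)^2+|Pz_k|^2\le2\big(\eta^2\tilde\xi_k^2+|Pz_k|^2\big).$$

Now $|z_L|=|Pz_L|$, $\ |\tilde z_k|^2=|Pz_{k+1}|^2+r^2\tilde\xi_k^2$, and $\rho^2\eta^2\le r^2$. Summing with the weights of the cost gives $C_L(z;I)\le2\,C_{L-1}(\tilde z;I)$. Thus $C_N(z;I)\le2^N|g_N|^2$, and (12) follows from (14) and (15).

*The case (13).* Let $X$ and $\tilde X$ be the suprema of the absolute values of the controls of $z$ and $\tilde z$, including those with $k\le0$. We claim that

$$X\le2a\tilde X.\tag{17}$$

Since $0\preceq E_+\prec I$, the recurrence (8) has the solution

$$\tilde z_k=\sum_{i\ge0}\tilde\xi_{k-i}\,E_+^iH_+g_+.\tag{18}$$

We have $v'E_+^iH_+g_+=-c\eta\,v'E_+^iv$. The numbers $v'E_+^iv$ are nonnegative, and by (7) their sum is $v'H_+^{-1}v=(h-1/a)/c$. Therefore

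$$|v'z_k|=|v'\tilde z_{k-1}|\le\eta\,(h-1/a)\tilde X,\qquad k\le L.$$

Together with (16) and $u'z_L=0$, this gives $|u'z_k|\le\eta\tilde X$ for $k\le L$.

The component of (8) along $u$ is

$$(\eta/a)\,\xi_k=u'z_k-(1-h)\,u'z_{k-1}+v'z_{k-1}.$$

Its right side is at most $(2-1/a)\eta\tilde X$ in absolute value. This proves (17).

Next put $\gamma_k=g_k'H_kg_k$. Since $H_+u=u$ and $\eta^2=a\,g'Hg$, we have $\gamma_{k+1}\ge r^2\ge\rho^2a_k\gamma_k$. The controls of the final trajectory thus satisfy

$$X\le\prod_{k<N}2a_k\le\Big(\frac2{\rho^2}\Big)^N\frac{\gamma_N}{\gamma_0}\le\kappa\Big(\frac2{\rho^2}\Big)^N\frac{|g_N|^2}{|g_0|^2}.$$

Apply the representation (18) to $(H_0,g_0)$, in a basis of eigenvectors of $H_0$. Each component of $z_k$ is the corresponding component of $g_0$ times a weighted average of controls. Hence $|z_k|\le X|g_0|$. Since $|g_N|\le|g_0|$, it follows that

$$C_N(z;I)\le\kappa^2(2/\rho^2)^{2N}|g_N|^2.$$

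Now (12) follows from (13) and (15). ∎

Under (11) the value $t=0$ is not admissible, because $a\ge1$. The last theorem shows that excluding it has a real cost. Part (i) rests on the classical hereditary property of the rank-one formula [13].

**THEOREM 5.** *Assume (11).*

*(i) Every well-defined run of (1), (2) satisfies $e(x_N)\ge J_N(0)$. Suppose that $t=0$, with the correction omitted when $H_ky_k=\sigma_k$, and that $|\rho_k|\le\rho$. Then the matrices remain positive definite, and*

$$e(x_N)\le J_m(0)+\rho^{2(N-m)}e(x_0),\qquad 0\le m\le N.$$

*(ii) Let $A=I$, $x^*=0$, $x_0=(1,1)'$ and $H_0=\operatorname{diag}(\delta,2\delta)$, where $0<\delta\le\frac12$. Put $\epsilon^2=(1-\rho^2)/40$, and let $|\rho_k|=\rho$ at every step. To reach $e(x_N)\le\epsilon^2e(x_0)$, the choice $t=0$ needs at most $2+\lceil\log\epsilon/\log\rho\rceil$ steps. BFGS needs at least*

$$(1-o(1))\,\frac{\log(1/\delta)}{\log(1/\rho)}$$

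*steps as $\delta\to0$.*

*Proof.* (i) Let $\mathcal K_k=\operatorname{span}(H_0g_0,\dots,H_0^kg_0)$. Induction in (1) and (2) shows that $g_k\in g_0+\mathcal K_k$, and that both $u_k$ and the range of $H_k-H_0$ lie in $\mathcal K_{k+1}$. This gives the lower bound.

For $t=0$ we have $E_+=E-Euu'E/(u'Eu)$, unless $Eu=0$. Hence $0\preceq E_+\preceq E$, and the kernel of $E_+$ contains both $u$ and the kernel of $E$. In particular, $H_k\succeq H_0$.

We claim that $|E_kg_k|^2\le J_k(0)$. If $E_ju_j=0$ for some $j<k$, then $E_jg_j=0$, and this remains true at all later steps. Otherwise $u_0,\dots,u_{k-1}$ are independent, so $E_k$ annihilates $\mathcal K_k$. Then $E_kg_k=E_kw$ for the shortest vector $w$ in $g_0+\mathcal K_k$, and the claim follows from $\|E_k\|\le1$.

The exact search does at least as well as the unit step, so $|P_kg_k|\le|E_kg_k|$. By (5), for $k\ge m$,

$$|g_{k+1}|^2\le(1-\rho^2)|P_kg_k|^2+\rho^2|g_k|^2\le(1-\rho^2)J_m(0)+\rho^2|g_k|^2.$$

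Iterating this inequality proves (i).

(ii) The bound for $t=0$ follows from (i), since $J_2(0)=0$.

For BFGS, let $z$ be an optimal trajectory of length $N$. Its cost is at most $|g_0|^2$, so

$$(1-\rho^2)^{1/2}|z_k|\le\rho^{-N}|g_0|,\qquad 0\le k\le N.$$

Summing (8) gives

$$z_N=g_0+\Big(\sum_{k=1}^N\xi_k\Big)H_0g_0-H_0\sum_{k=0}^{N-1}z_k.$$

Every point of the line $g_0+\mathbb R H_0g_0$ has squared norm at least $|g_0|^2/10$. Hence

$$J_N(\rho)^{1/2}\ge(1-\rho^2)^{1/2}|z_N|\ge\big(2\epsilon-2\delta N\rho^{-N}\big)|g_0|.$$

By Theorem 1, reaching the target requires $2\delta N\rho^{-N}\ge\epsilon$. This gives the stated bound. ∎

## VI. Discussion

Theorem 1 says that BFGS with a constant relative search error tracks the optimal value of the linear-quadratic control problem (3), (4). Each rank-two correction shortens the horizon by one. The time shift in Lemma 2 resembles the one behind the fast recursions of Morf, Sidhu and Kailath [14] for constant systems. The reading of Krylov spaces as controllable subspaces, which is the case $\rho=0$, is classical; see [15] for a recent account.

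Theorems 3 to 5 answer Shanno's question for quadratics satisfying (11), in the sense of worst-case search errors on each problem.

- **Between his own rule and $t=\infty$, any gain is small when the tolerance is small.** By (14), BFGS comes within a factor two of the error of any such strategy by taking about 5 percent more steps when $\rho=10^{-3}$, and about 15 percent more when $\rho=0.1$. These figures do not depend on the dimension or the conditioning.
- **Over his whole range, the gain is bounded up to an additive logarithm.** For $\rho\le\frac12$, BFGS needs at most $\lceil4N+\log_2\kappa\rceil$ steps to come within a factor two of any admissible run of $N$ steps.
- **Outside his range, the gain can be unbounded.** Theorem 5 shows this for $t=0$. Parameters on this side of BFGS were advocated on other grounds by Zhang and Tewarson [16].

The constants in Theorem 4 are not claimed to be best possible. In particular, we have not decided whether $t=\infty$ is exactly optimal among varying admissible parameters. Theorems 1 and 2 hold for every positive definite $H_0$, but the comparison of parameters has been proved only under (11).

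## VII. A Numerical Example

Theorem 1 can be checked by hand. Take $A=I$, $x^*=0$, $x_0=(1,1)'$, $H_0=\operatorname{diag}(\frac12,1)$ and $\rho_0=\rho_1=\frac12$.

After one BFGS step, $H_1$ has eigenvalues $3/5$ and $1$. The squared components of $g_1$ along the corresponding eigenvectors are $1/5$ and $9/20$. The second step gives

$$e(x_2)=\frac{13}{20}-\frac34\cdot\frac{361}{580}=\frac{85}{464}.$$

Eliminating $\xi_2$ from (4) gives the same value:

$$J_2(\tfrac12)=\frac18+\frac34\min_{\xi_1}\Big\{\frac9{80}(1+\xi_1)^2+\frac14\xi_1^2\Big\}=\frac18+\frac34\cdot\frac9{116}=\frac{85}{464}.$$

## References

1. D. F. Shanno, "Conditioning of quasi-Newton methods for function minimization," *Math. Comp.*, v. 24, 1970, pp. 647–656.
2. L. C. W. Dixon, "Variable metric algorithms: necessary and sufficient conditions for identical behavior on nonquadratic functions," *J. Optim. Theory Appl.*, v. 10, 1972, pp. 34–40.
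3. C. G. Broyden, "The convergence of a class of double-rank minimization algorithms," Parts 1 and 2, *J. Inst. Math. Appl.*, v. 6, 1970, pp. 76–90, 222–231.
4. L. Nazareth, "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 794–800.
5. M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM–AMS Proc., v. 9, 1976, pp. 53–72.
6. R. H. Byrd, J. Nocedal & Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1171–1190.
7. A. Rodomanov & Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," arXiv:2004.14866, 2020.
8. Q. Jin, R. Jiang & A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," *Adv. Neural Inf. Process. Syst.*, v. 37, 2024, pp. 16810–16851.
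9. L. Ding, Q. Jin, J. Yang & B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.
10. A. Tyurin, Q. Pham, V. Khrulkov & I. Oseledets, "LongTails: automated research in optimization," arXiv:2611.13872, 2026.
11. M. J. D. Powell, "How bad are the BFGS and DFP methods when the objective function is quadratic?" *Math. Programming*, v. 34, 1986, pp. 34–47.
12. A. Ansari-Önnestam & A. Forsgren, "Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems," arXiv:2407.03072.
13. J. Nocedal & S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.
14. M. Morf, G. S. Sidhu & T. Kailath, "Some new algorithms for recursive estimation in constant, linear, discrete-time systems," *IEEE Trans. Automat. Control*, v. 19, 1974, pp. 315–323.
15. L. Mudrik, I. Kaminer & P. P. Khargonekar, "First-order optimization as minimum-time control," arXiv:2608.13915, 2026.
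16. Y. Zhang & R. P. Tewarson, "Quasi-Newton algorithms with updates from the preconvex part of Broyden's family," *IMA J. Numer. Anal.*, v. 8, 1988, pp. 487–509.
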